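\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\newcommand{\N}{\mathbb{N}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\cnt}{\mathrm{content}}
\newcommand{\pad}{\mathrm{pad}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\SNU}{\mathbf{SNU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\Open}{\texttt{open}}
\newcommand{\Attack}{\texttt{attack}}

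\title{Decisive Learners Cannot Be Made Order-Independent:\\ A Map of Fulk's Normal Form under Update Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fulk's normal form gives every explanatory learner five useful properties at no cost. K\"otzing and Palenta showed that one of them, being strongly locking, can be had under every delayable restriction. We show that none of the other four can. There is a decisively learnable class for which \emph{every} decisive learner converges to infinitely many different programs on the texts of a single target, and has a locking sequence for a finite set which it does not learn. In contrast, \emph{strongly} decisive learners can always be brought into the full normal form.

Our methods determine, for each of the nine restrictions mapped by K\"otzing and Palenta, exactly which sets of Fulk's properties can be assumed. They also answer a question of Berger et al.\ on indexable classes.
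\end{abstract}

\section{Introduction}

Inductive inference studies how a computable device can identify a formal language from examples. The learner reads a \emph{text}, an enumeration of the language, and answers each datum with a program. In the model of Gold \cite{Gol67}, called $\mathbf{TxtGEx}$-learning, it succeeds if on every text these programs settle on a correct one. This definition does not tie together what happens on different texts. A learner for the even numbers may settle on one program if it sees $2$ before $4$, and on another otherwise. It may also get the primes right from their increasing enumeration and fail on other texts for them.

Fulk \cite{Ful90}, building on \cite{BB75}, showed that all such dependence can be removed. A learner in \emph{Fulk normal form} has the following five properties.
\begin{enumerate}
\item[(F1)] It is \emph{order-independent}: all texts for a target lead to the same final program.
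\item[(F2)] It is \emph{rearrangement-independent}, or \emph{partially set-driven}: each conjecture depends only on the content and the length of the input.
\item[(F3)] It learns every language which it learns from some text.
\item[(F4)] It learns every language on which it has a locking sequence.
\item[(F5)] It is \emph{strongly locking}: every text for a target begins with a locking sequence.
\end{enumerate}

Fulk's transformation rearranges the conjectures of the given learner, so it need not respect constraints on how conjectures are updated. K\"otzing and Palenta \cite{KP14} mapped nine such constraints: conservative ($\Conv$), cautious ($\Caut$), non-U-shaped and strongly non-U-shaped ($\NU$, $\SNU$), decisive and strongly decisive ($\Dec$, $\SDec$), and weakly monotone, monotone and strongly monotone learning ($\WMon$, $\Mon$, $\SMon$). A decisive learner never returns to a language it has abandoned; for a strongly decisive learner, a mere change of program counts as abandoning. As a substitute for Fulk's theorem, they proved that (F5) can be assumed under every \emph{delayable} restriction, which includes all nine. They remarked that the full normal form may be out of reach for many of these.

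Later work has concentrated on (F2). This property can be assumed for $\SNU$ \cite{CK10} and for $\Conv$, $\WMon$ and $\Caut$ \cite{KS16,DK20a}, but not for $\SMon$ or $\Mon$ \cite{KS16,DK20b}. To our knowledge, the two decisive restrictions have remained open. For indexable classes, Berger et al.\ \cite{BBD20} ask explicitly whether strongly decisive learners can be made partially set-driven. Note that a failure of (F2) leaves open whether the order of the data matters \emph{in the limit}. Indeed, we will see that for $\SMon$ it does not.

Our main result is a lower bound which does concern the limit.

\begin{thm}\label{thm:main}
There is a decisively learnable class $\CL$ such that, for every decisive learner $g$ of $\CL$,
\begin{enumerate}
\item[(a)] there is $L\in\CL$ on whose texts $g$ converges to infinitely many different indices; and
\item[(b)] there is a finite set on which $g$ has a locking sequence, but which $g$ does not learn.
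\end{enumerate}
In particular, $g$ has none of the properties (F1)--(F4).
\end{thm}

Thus the normal form of \cite{KP14} cannot be improved by any further property from Fulk's list, even if (F1) is relaxed to allow finitely many final programs per target. One might expect strong decisiveness to behave at least as badly, but it admits the full normal form.

We say that a restriction $\delta$ \emph{allows for} a set of properties if every $\delta$-learnable class has a $\delta$-learner with all of them at once. Figure~\ref{fig:map} gives the complete map. Its first row is proved in Section~\ref{sec:conv}, the next three rows in Section~\ref{sec:dec}, and the last two in Section~\ref{sec:mon}. Theorem~\ref{thm:indexed} answers the question of \cite{BBD20} affirmatively.

\begin{figure}[ht]
\centering
\begin{tabular}{l|ccccc|l}
 & (F1) & (F2) & (F3) & (F4) & (F5) & \\ \hline
$\Conv,\WMon,\Caut$ & yes & yes$^*$ & yes & yes & yes$^*$ & Theorem~\ref{thm:conv}\\
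$\NU,\SNU$ & yes & yes$^*$ & yes & yes & yes$^*$ & Theorem~\ref{thm:sdec}\\
$\SDec$ & yes & yes & yes & yes & yes$^*$ & Theorem~\ref{thm:sdec}\\
$\Dec$ & no & no & no & no & yes$^*$ & Theorem~\ref{thm:main}\\
$\SMon$ & yes & no$^*$ & yes & yes & yes$^*$ & Theorem~\ref{thm:smon}\\
$\Mon$ & no & no$^*$ & no & no & yes$^*$ & Theorem~\ref{thm:mon}
\end{tabular}
\caption{A restriction allows for a set of properties iff each of them is marked ``yes''. Starred entries, taken individually, are due to the works cited above.}\label{fig:map}
\end{figure}

\subsection{Techniques}

For the positive results we refine the search for a least stabilizing sequence from \cite{BB75,Ful90}, recording also the evidence that the candidate is least. We combine this with the \emph{poisoning} of refuted conjectures \cite{BCM08,CK10,KP14}. The new step is to extract from any strongly decisive learner an infinite supply of pairwise different poisons. The resulting learner has only one program for each set it conjectures, much as in learning in Friedberg numberings \cite{JS08}.

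The lower bound rests on a shortage of poisons. We make the opposing learner overgeneralize twice on one text, and we leave it only one set into which it can turn the two bad conjectures. Decisiveness then forces it to spoil every conjecture made in between. If one of these was also meant to be its final answer on another text, that answer is lost. Our own learner escapes this by using different programs on different texts. To confront all opponents with one class, we use the segments of \cite{BCM08} and a priority argument in the manner of \cite{KP14}.

\section{Mathematical Preliminaries}

We write $\subset$ for proper inclusion. Intervals are intervals of $\N=\{0,1,\dots\}$. We fix an acceptable numbering $\varphi$ and let $W_e$ be the domain of $\varphi_e$. A \emph{language} is a computably enumerable (c.e.) set. For a c.e.\ set $A$ given by an index, $A^t\subseteq[0,t]$ is the part enumerated within $t$ steps. Finite objects are identified with their codes, and the pairing function satisfies $\langle x,y\rangle\ge y$. The function $\pad$ is computable and injective with $W_{\pad(e,n)}=W_e$. For $A\subset\N$, the \emph{ID} of $A$ is $\id(A)=\min(\N\setminus A)$.

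By $\Seq(A)$ we denote the set of finite sequences over $A\cup\{\#\}$, where $\#$ is a pause. The empty sequence is $\lambda$, concatenation is written as juxtaposition, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. The set of numbers occurring in $\sigma$ is $\cnt(\sigma)$. A \emph{text} for $A$ is an infinite sequence $T$ with content $A$, and $T[n]$ is its prefix of length $n$.

\subsection{Learning Criteria}

A \emph{learner} is a partial computable function $h$ on finite sequences. It \emph{learns} $L$ if, on every text $T$ for $L$, all $p(n)=h(T[n])$ are defined and converge to an index for $L$. It \emph{$\delta$-learns} a class $\CL$ if it learns each $L\in\CL$ (the \emph{targets}) and satisfies $\delta$ on all their texts. With $V_n=W_{p(n)}$, the nine restrictions require the following for all $i\le j\le k$.
\begin{align*}
\Conv:\quad&\cnt(T[i+1])\subseteq V_i\Rightarrow p(i+1)=p(i);\\
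\Caut:\quad&\neg(V_j\subset V_i);\\
\NU:\quad&V_i=V_k=L\Rightarrow V_j=V_i;\\
\SNU:\quad&V_i=V_k=L\Rightarrow p(j)=p(i);\\
\Dec:\quad&V_i=V_k\Rightarrow V_j=V_i;\\
\SDec:\quad&V_i=V_k\Rightarrow p(j)=p(i);\\
\WMon:\quad&\cnt(T[j])\subseteq V_i\Rightarrow V_i\subseteq V_j;\\
\Mon:\quad&V_i\cap L\subseteq V_j;\\
\SMon:\quad&V_i\subseteq V_j.
\end{align*}
See \cite{KP14} for their origins. We write $[\mathbf{TxtG}\delta\mathbf{Ex}]$ for the set of $\delta$-learnable classes, and $[\mathbf{TxtPsd}\delta\mathbf{Ex}]$ for those which have a $\delta$-learner with (F2).

A sequence $\sigma\in\Seq(A)$ is \emph{stabilizing} for $h$ on $A$ if $h(\sigma\tau)=h(\sigma)$ for all $\tau\in\Seq(A)$. It is \emph{locking} if also $W_{h(\sigma)}=A$. If $h$ learns $L$, then it has a stabilizing sequence on $L$ \cite{BB75}, and every such sequence is locking.

We use three results from \cite{KP14}. For each of the nine restrictions, learners can be assumed total (Theorem~2 there) and strongly locking (Corollary~7). Furthermore, $\Conv$, $\WMon$ and $\Caut$ give the same learnable classes (Corollary~14).

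The last sentence of Theorem~\ref{thm:main} follows from (a) and (b). Clearly (a) excludes (F1), and (b) excludes (F3) and (F4). Suppose $g$ has (F2) and a locking sequence $\rho$ on a finite set $Z$. Then $g(\sigma)=g(\rho)$ whenever $\cnt(\sigma)=Z$ and $|\sigma|\ge|\rho|+|Z|$, so $g$ learns $Z$. Hence (b) also excludes (F2).

\section{States and Runs}

This section provides two general tools. States yield the normal forms, and runs yield the lower bounds.

\subsection{States}\label{sec:states}

Fix a total learner $h$ and an effective list $\sigma_0,\sigma_1,\dots$ of all finite sequences such that $\cnt(\sigma_i)\subseteq[0,i]$. For $A\subseteq\N$ and $t\in\N\cup\{\infty\}$, we call $\sigma$ \emph{refuted in $(A,t)$} if $h(\sigma\tau)\ne h(\sigma)$ for some $\tau\in\Seq(A)$ with $|\sigma\tau|\le t$.

\begin{defn}
The \emph{state} $\st(A,t)$ is the triple $(i,k,E)$ such that
\begin{itemize}
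\item $i$ is least such that $\sigma_i\in\Seq(A)$ and $\sigma_i$ is not refuted in $(A,t)$;
\item $k\ge i$ is least such that every $\sigma_j\in\Seq(A)$ with $j<i$ is refuted in $(A\cap[0,k],k)$;
\item $E=A\cap[0,k]$.
\end{itemize}
We write $\st(A)=\st(A,\infty)$ and $\st[\sigma]=\st(\cnt(\sigma),|\sigma|)$.
\end{defn}

The state $\st[\sigma]$ always exists and is computable, as no sequence longer than $t$ is refuted in $(A,t)$. The state $\st(A)$ exists iff $h$ has a stabilizing sequence on $A$.

\begin{lem}\label{lem:state}
Let $q=(i,k,E)=\st(D,u)$. Suppose that $t\ge k$, or that $A\supseteq D$ and $t\ge u$. Then $\st(A,t)=q$ iff $A\cap[0,k]=E$ and $\sigma_i$ is not refuted in $(A,t)$.
\end{lem}
\begin{proof}
The conditions are necessary by definition. Assume they hold. For $j\le i$ we have $\sigma_j\in\Seq(A)$ iff $\sigma_j\in\Seq(E)$ iff $\sigma_j\in\Seq(D)$. Such $\sigma_j$ with $j<i$ are refuted both in $(E,k)$ and in $(D,u)$, hence in $(A,t)$. So the first component of $\st(A,t)$ is $i$. Whether a number $k'\le k$ qualifies as the second component depends only on $i$ and $E$. Hence the other components agree as well.
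\end{proof}

The lemma has the following consequences.
\begin{enumerate}
\item[(S1)] Along any text, an abandoned state never recurs.
\item[(S2)] If $\sigma\in\Seq(A)$ and $\st[\sigma]=\st(A)$, then $\st[\sigma\tau]=\st(A)$ for all $\tau\in\Seq(A)$.
\item[(S3)] If $\st(A)$ exists, it is reached on every text for $A$. Otherwise the states converge on no text for $A$.
\end{enumerate}
For the last sentence, note that a limit state $(i,k,E)$ would make $\sigma_i$ stabilizing on $A$. From (S2) and (S3) we immediately get the next lemma.

\begin{lem}\label{lem:fulk}
Let $p$ be total, computable and injective, and let $g(\sigma)=p(\st[\sigma])$. Then $g$ has (F1)--(F5), and $g$ learns $L$ iff $\st(L)$ exists and $W_{p(\st(L))}=L$.
\end{lem}

Injectivity can always be arranged by padding, so we will only specify the sets $W_{p(q)}$. For triples $q=(i,k,E)$ we define the uniformly c.e.\ sets
\[
A_q=\begin{cases}E\cup\bigl(W_{h(\sigma_i)}\setminus[0,k]\bigr),&\text{if }E\subseteq W_{h(\sigma_i)};\\ E,&\text{otherwise.}\end{cases}
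\]
We call $q$ \emph{spoiled} if $\sigma_i$ is refuted in $(A_q,\infty)$. This is a c.e.\ condition. Every state satisfies $A_q\cap[0,k]=E$, so Lemma~\ref{lem:state} gives the first half of the following fact. The second half holds because stabilizing sequences on learned languages are locking.
\begin{enumerate}
\item[(S4)] If a state $q$ is unspoiled, then $\st(A_q)=q$. If $h$ learns $L$, then $A_{\st(L)}=L$ and $\st(L)$ is unspoiled.
\end{enumerate}

\subsection{Runs}\label{sec:runs}

A \emph{run} against a learner $g$ is an effective process which enumerates a set $Z$ in stages, starting from a nonempty finite set. It executes Algorithm~\ref{alg:one} or Algorithm~\ref{alg:two}. Inside the algorithms, $Z$ means the finite part enumerated so far. They call two subroutines, which we implement later and which need not return.
\begin{itemize}
\item \Open{} returns a new \emph{branch}. The branch has a finite sequence $\beta$ as its \emph{root}, and $\cnt(\beta)$ is added to $Z$. This is the only way in which $Z$ grows.
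\item \Attack$(B,\gamma)$ takes a branch $B$ and a sequence $\gamma\in\Seq(Z)$ extending its root. If it returns, then $W_{g(\gamma)}$ contains a number which never enters $Z$.
\end{itemize}
We say that an attack on $B$ \emph{kills} all existing branches opened after $B$. Neither algorithm ever attacks a killed branch. A run is \emph{tame} if every call returns and each branch is attacked only finitely often.

\begin{algorithm}[ht]
Start with an empty list\;
\While{true}{
$B\leftarrow\Open$; append the entry $(B,\text{root of }B)$ to the list\;
Let the list be $(B_0,\gamma_0),\dots,(B_r,\gamma_r)$\;
Extend each $\gamma_i$ by all elements of $Z$, and compute each $g(\gamma_i)$\;
\If{$g(\gamma_i)=g(\gamma_j)$ for some $i<j$}{
For the least such $j$, call \Attack$(B_j,\gamma_j)$ and delete entries $j,\dots,r$\;}
}
\caption{Forcing infinitely many limits}\label{alg:one}
\end{algorithm}

\begin{algorithm}[ht]
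$\rho\leftarrow\lambda$\;
\For{round $0,1,2,\dots$}{
$B\leftarrow\Open$; $\gamma\leftarrow$ root of $B$\;
Extend $\rho$ and $\gamma$ by all elements of $Z$\;
\For{$n=0,1,2,\dots$}{
\If{$g(\rho\tau)\ne g(\rho)$ for some $\tau\in\Seq(Z)$ with $|\tau|\le n$}{$\rho\leftarrow\rho\tau$; go to the next round\;}
\If{$W^n_{g(\rho)}=Z$}{$\gamma\leftarrow\gamma\#$; \Attack$(B,\gamma)$\;}
}}
\caption{Forcing a locking sequence on a set which is not learned}\label{alg:two}
\end{algorithm}

\begin{lem}\label{lem:runs}
Consider a run against $g$ in which every call returns. Suppose that $g$ learns $Z$ if the run is tame.
\begin{enumerate}
\item[(a)] With Algorithm~\ref{alg:one}, the run is tame and $g$ converges to infinitely many different indices on texts for $Z$.
\item[(b)] With Algorithm~\ref{alg:two}, $Z$ is finite, $g$ has a locking sequence on $Z$, and $g$ does not learn $Z$.
\end{enumerate}
\end{lem}
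\begin{proof}
(a) No branch is attacked twice, so the run is tame and $g$ learns $Z$. In particular $g$ is defined on $\Seq(Z)$, and the loop is executed infinitely often.

We argue by induction on $j$. Suppose that, from some time on, entries $0,\dots,j-1$ are never deleted. Their sequences grow into texts for $Z$, on which $g$ converges to indices $e_0,\dots,e_{j-1}$ for $Z$. Consider any comparison made after these limits have been reached. Entry $j$ is present, since an entry has just been appended. If $g(\gamma_j)=e_i$ for some $i<j$, then $B_j$ is attacked, as no earlier entry is deleted. The attack returns, so $W_{e_i}\ne Z$, a contradiction. Thus entry $j$ is eventually never deleted either, and the limit $e_j$ on its text differs from $e_0,\dots,e_{j-1}$.

(b) Suppose the run is tame. Then $g$ learns $Z$, and all values of $g$ computed by the algorithm are defined. With infinitely many rounds, $\rho$ would grow into a text for $Z$ on which $g$ diverges. So there is a last round, $Z$ is finite, and $\rho$ is stabilizing on $Z$, hence locking. Then $W^n_{g(\rho)}=Z$ for almost all $n$, and $B$ is attacked infinitely often. This contradicts tameness.

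Hence some branch is attacked infinitely often, necessarily in a last round whose inner loop is executed infinitely often. Then $Z$ is finite, $\rho$ is stabilizing on $Z$, and $W^n_{g(\rho)}=Z$ for infinitely many $n$. So $\rho$ is locking. On the other hand, $\gamma$ grows into a text for $Z$ on which $g$ is wrong infinitely often.
\end{proof}

Next we describe the learners which we build alongside a run. The stages of a run outside the subroutines are \emph{idle}. At each of them the algorithm performs one computation step. The first stage is idle, and so is every stage at which a call returns. The \emph{base} of a branch is the first stage of the call which opens it; this stage is not idle.

Subroutines may perform \emph{merges}. A merge at stage $w$ has a base $v$, and it \emph{hits} the stages in $[v,w)$. The base of a merge performed by a call is always the base of the branch being opened or attacked.

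On an input of length $t$ and content $D$, our learner simulates the construction through stage $t$. From this and $D$ it determines at most one \emph{label}, a name for a c.e.\ set. If there is a label, and the previous conjecture does not carry this label or has been hit, the learner \emph{issues} a new conjecture with this label and \emph{stamp} $t$. Otherwise it repeats its previous conjecture. Here a conjecture is hit when its stamp is, and the initial conjecture has neither label nor stamp. Until it is hit, an issued conjecture enumerates the set named by its label, listing only numbers $\le u$ by stage $u$. When first hit, it stops doing so. What it does then will depend on the application.

\begin{lem}\label{lem:settle}
Let the run be tame. Suppose that on a text $T$, from some stage on, the label is $Z$ at idle stages and there is no label at other stages. Then the learner converges on $T$ to a conjecture with label $Z$ which is never hit.
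\end{lem}
\begin{proof}
Take such an idle stage $t$, and let $S$ be the finite set of branches opened before $t$. After each idle stage from $t$ on, the current conjecture has label $Z$ and has not been hit.

We claim that its stamp is below the base of every branch outside $S$ which is unkilled or yet to be opened. This holds at stage $t$. A call for a branch outside $S$ then does not hit the conjecture, so nothing is issued. An attack on a member of $S$ kills all existing branches outside $S$, and a conjecture issued on its return precedes all future bases. This proves the claim. So only the finitely many attacks on members of $S$ cause new conjectures.
\end{proof}

\section{Conservative and Cautious Learning}\label{sec:conv}

As a first application of states, we extend the known results on (F2) to the full normal form.

\begin{thm}\label{thm:conv}
Each of $\Conv$, $\WMon$ and $\Caut$ allows for (F1)--(F5).
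\end{thm}
\begin{proof}
In each case the class $\CL$ has a total conservative learner $h$. Looking at the first mind change on a refuting extension, we get, for $A\subseteq L\in\CL$ and $\sigma\in\Seq(A)$,
\begin{equation}\label{eq:conv}
\sigma\text{ is refuted in }(A,t)\ \Rightarrow\ A\not\subseteq W_{h(\sigma)}.
\end{equation}
We use Lemma~\ref{lem:fulk} twice. By (S4), both resulting learners learn $\CL$.

First let $W_{p(q)}=A_q\cap W_{h(\sigma_i)}$ for $q=(i,k,E)$. Suppose $q$ is abandoned on a text for a target. By Lemma~\ref{lem:state}, the data contain an element of $[0,k]\setminus E$ or refute $\sigma_i$. In both cases they are not contained in $W_{p(q)}$. So this learner is conservative, and therefore weakly monotone.

For caution let $W_{p(q)}=A_q$. Let $D\subseteq D'\subseteq L\in\CL$ and $t\le t'$, with states $q=(i,k,E)=\st(D,t)$ and $q'=(i',k',E')=\st(D',t')$. Suppose $A_{q'}\subset A_q$. Then $E'\cap[0,k]\subseteq E$.

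Assume $k'<k$. Then $D\cap[0,k']=E'$. So $\sigma_{i'}$ lies in $\Seq(D)$ and is not refuted in $(D,t)$, which gives $i\le i'\le k'$. Every $\sigma_j\in\Seq(D)$ with $j<i$ is thus refuted in $(D\cap[0,k'],k')$. This contradicts the minimality of $k$.

Hence $k\le k'$ and $D'\cap[0,k]=E$. As $q'\ne q$, Lemma~\ref{lem:state} shows that $\sigma_i$ is refuted in $(D',t')$. So is every $\sigma_j\in\Seq(D')$ with $j<i$, since it lies in $\Seq(D)$. Thus $i'>i$, and $\sigma_i$ is refuted in $(E',k')$. By \eqref{eq:conv}, $E'\not\subseteq W_{h(\sigma_i)}$. However, $E\subseteq E'\subseteq A_{q'}\subset A_q$ shows $A_q\ne E$, and therefore $E'\subseteq A_q\subseteq W_{h(\sigma_i)}$, a contradiction.
\end{proof}

\section{Decisiveness}\label{sec:dec}

In this section we first give the normal form for strongly decisive learning and then prove Theorem~\ref{thm:main}. As in \cite{BCM08,KP14}, conjectures for $\N$ have to be removed first.

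\begin{lem}\label{lem:noN}
Let $g$ learn $\CL$ decisively, where $\N\notin\CL$. There is a sequence $\pi$ such that $W_{g(\pi\sigma)}\ne\N$ whenever $\pi\sigma\in\Seq(L)$ for some $L\in\CL$.
\end{lem}
\begin{proof}
If $g$ never conjectures $\N$ on data from a target, take $\pi=\lambda$. Otherwise it does so on some sequence in $\Seq(L)$ with $L\in\CL$. Extend this sequence to $\pi$ with $W_{g(\pi)}=L$. Decisiveness forbids a return to $\N$ on any text for a target which begins with $\pi$.
\end{proof}

\subsection{Strongly Decisive Learning}

The next lemma provides the supply of poisons.

\begin{lem}\label{lem:poison}
Suppose that $\CL$ is $\SDec$-learnable, or that $\CL$ is learnable and contains $\N$. Then there are a total learner $h$ for $\CL$ and uniformly c.e., pairwise different sets $Q_n\supseteq[0,n)$ such that $Q_n\ne A_q$ for all $n$ and all unspoiled states $q$ of $h$.
\end{lem}
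\begin{proof}
If $\N\in\CL$, take any total learner $h$ for $\CL$. Let $\st(\N)=(i,k,E)$ and $Q_n=\N\setminus\{k+n+1\}$. By Lemma~\ref{lem:state}, $\st(Q_n)=\st(\N)$. If $Q_n=A_q$ for an unspoiled state $q$, then (S4) gives $q=\st(\N)$ and $A_q=\N$, which is false.

Now let $\N\notin\CL$, and let $f$ be a total $\SDec$-learner for $\CL$. We first find uniformly c.e.\ sets $P_n\notin\CL$ with $[0,n)\subseteq P_n\subset\N$.

\emph{Case 1:} For some $m$, no infinite target contains $[0,m)$. Then we take $P_n=\N\setminus\{m+n\}$.

\emph{Case 2:} Otherwise. Then every finite sequence begins a text for an infinite target. Take $\pi$ from Lemma~\ref{lem:noN} for $f$. Given $n$, we can effectively find $\sigma\supseteq\pi$ with $[0,n)\subseteq\cnt(\sigma)\subset W_{f(\sigma)}$. Borrowing a device from \cite[Theorem~19]{KP14}, we let
\[
P_n=\begin{cases}W_{f(\sigma)},&\text{if }f(\sigma\#^j)\ne f(\sigma)\text{ for some }j;\\ \cnt(\sigma),&\text{otherwise.}\end{cases}
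\]
In the first alternative, $f$ abandons a correct index on a text for $P_n$. In the second, it converges to a wrong index on such a text. Either way $P_n\notin\CL$. By the choice of $\pi$, also $P_n\ne\N$.

Next we make these sets pairwise different. Let $Q_0=P_0$. To enumerate $Q_{n+1}$, we watch the numbers $y_t=\id(Q_n^t)$, which converge to $\id(Q_n)$. At $t=0$, and whenever $y_t$ changes, we choose $m$ above $y_t$ and above all numbers put into $Q_{n+1}$ so far, and switch to enumerating $P_m$. Then $Q_{n+1}=P_m$ for the last $m$ chosen. So $Q_{n+1}\notin\CL\cup\{\N\}$ and $\id(Q_{n+1})>\id(Q_n)$. In particular $\id(Q_n)\ge n$ for all $n$.

Finally let $h(\sigma)=\pad(f(\sigma),a(\sigma))$, where, with $\triangle$ denoting symmetric difference,
\[
a(\sigma)=\max_{n\le\id(\cnt(\sigma))}\ \min\Bigl(\bigl(\cnt(\sigma)\mathbin{\triangle}Q_n^{|\sigma|}\bigr)\cup\{|\sigma|\}\Bigr).
\]
On a text for $L\in\CL$, the function $a$ converges, since $L$ differs from $\N$ and from all $Q_n$. So $h$ learns $\CL$. On every text for $Q_n$, the function $a$ tends to infinity. Hence $\st(Q_n)$ does not exist, and (S4) finishes the proof.
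\end{proof}

\begin{thm}\label{thm:sdec}
Each of $\SDec$, $\SNU$ and $\NU$ allows for (F1)--(F5).
\end{thm}
\begin{proof}
Let $\CL$, $h$ and the $Q_n$ be as in Lemma~\ref{lem:poison}. The program $p(q)$ enumerates $A_q$ until $q$ is found to be spoiled. If that happens, it chooses $u$ above all numbers enumerated so far and switches to $Q_{\langle q,u\rangle}$, so that $W_{p(q)}=Q_{\langle q,u\rangle}$.

By (S4) and Lemma~\ref{lem:poison}, different states receive different sets. By (S1), the learner of Lemma~\ref{lem:fulk} is therefore strongly decisive on all texts. It learns $\CL$ by (S4). This settles $\SDec$. It also settles $\SNU$ and $\NU$ for classes containing $\N$.

For a learnable class $\CL$ with $\N\notin\CL$, take any total learner $h$. Let $W_{p(q)}$ be $\N$ if $q$ is spoiled, and $A_q$ otherwise. The resulting learner again learns $\CL$. If it conjectures $L\in\CL$ on $\sigma\in\Seq(L)$, then $\st[\sigma]$ is unspoiled and equals $\st(L)$ by (S4). By (S2), the conjecture is never changed on data from $L$. So the learner satisfies $\SNU$, and hence $\NU$.
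\end{proof}

In the setting of \cite{BBD20}, conjectures refer to a freely chosen \emph{indexed family}, that is, a uniformly decidable sequence of sets. There the poisons can be obtained by diagonalization.

\begin{thm}\label{thm:indexed}
If $\CL$ is learnable with respect to some indexed family, then, with respect to some indexed family, it has a strongly decisive learner with (F1)--(F5).
\end{thm}
\begin{proof}
Let $h$ learn $\CL$ with respect to $(H_j)$. By delaying its outputs, we may assume that $h$ is total. Section~\ref{sec:states} applies with $H_j$ in place of $W_j$, and the sets $A_q$ are now uniformly decidable. Let
\[
R_q=\{\langle q,q',n\rangle \mid q'\text{ a triple},\ n\in\N,\text{ and ($n$ is even or }\langle q,q',n\rangle\notin A_{q'})\}.
\]
These sets are infinite and pairwise disjoint, and each of them differs from every $A_{q'}$ in infinitely many places. Let $H'_q$ agree at $x$ with $R_q$ if $q$ is found to be spoiled within $x$ steps, and with $A_q$ otherwise. Then $(H'_q)$ is an indexed family. We have $H'_q=A_q$ for unspoiled $q$, while $H'_q$ is a finite variant of $R_q$ for spoiled $q$. So different states name different sets, and $\sigma\mapsto\st[\sigma]$ is the desired learner, as in the previous proof.
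\end{proof}

\subsection{Decisive Learning}

We now turn to the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We build a total learner $h$ of the kind described in Section~\ref{sec:runs}, and let $\CL$ consist of all languages other than $\N$ which $h$ learns. The initial conjecture of $h$ is an index for $\N$.

Inputs whose content has ID $s$ are handled by \emph{segment} $s$. Each segment has its own merges and labels. It becomes active at stage $s+3$ and gives no label before. At each stage, an active segment has a \emph{task}, which is either to carry out a run or to \emph{copy} a c.e.\ set. On activation, and whenever its task changes, the segment performs a merge with base $0$ and starts the new task from scratch.

\medskip\noindent\emph{The subroutines.}
In segment $s$ we write
\[
I=[0,s),\qquad b=s+1,\qquad c=s+2,\qquad M_w=[0,w]\setminus\{s\}.
\]
A run against $g$ starts with $Z=I\cup\{b\}$.

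A call of \Open{} with first stage $v$ consists of a \emph{bait phase}. Let $U_v=I\cup(v,\infty)$. We search for $\beta\in\Seq(U_v)$ and $x>v$ such that
\[
I\cup\{v+1\}\subseteq\cnt(\beta),\qquad x\notin\cnt(\beta),\qquad \cnt(\beta)\cup\{x\}\subseteq W_{g(\beta)}.
\]
If they are found, we wait for a stage greater than $x$ and than all numbers in $\beta$. Then we add $\cnt(\beta)$ to $Z$, merge, and return the branch $(v,\beta,x)$. Each call of \Open{} adds only new numbers above its base. Hence neither $c$ nor $x$ ever enters $Z$.

A call of \Attack{} on $(v,\beta,x)$ and $\gamma$ has two phases. In the \emph{lure phase} we search for $\beta'\in\Seq(\N\setminus\{s\})$ such that
\[
\gamma\subseteq\beta'\qquad\text{and}\qquad c\in\cnt(\beta')\subset W_{g(\beta')}.
\]
If it is found, we wait for a stage $w$ greater than all numbers in $\beta'$. At stage $w$ we merge and begin the \emph{trap phase}. In this phase we enumerate $W_{g(\gamma)}$, $X=W_{g(\beta)}$ and $X'=W_{g(\beta')}$ until one of two events occurs.
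\begin{itemize}
\item The number $c$ appears in $W_{g(\gamma)}$. Then we merge and return.
\item A number $y\notin M_w$ appears in $X$ or $X'$. Then we declare that set to be the \emph{escape} $Y$ of the run, with \emph{witness} $y$, and stay in the trap phase forever.
\end{itemize}
As $c\notin Z$, these subroutines meet the specification in Section~\ref{sec:runs}.

\medskip\noindent\emph{The conjectures.}
During an attack on $(v,\beta,x)$, we call a set \emph{foreign} if it contains $x$ or $c$. At stage $t$, content $D$ with $\id(D)=s$ receives a label in the following cases only.
\begin{center}
\begin{tabular}{lll}
situation & condition on $D$ & label\\ \hline
idle & $b\in D$ and $D\cap[0,t]\subseteq Z$ & $Z$\\
bait phase & $b\notin D$ & $U_v$\\
lure phase & $c\in D$ & $\N\setminus\{s\}$\\
trap phase & $v+1\in D\subset M_w$, and $b\notin D$ or $D$ is foreign & $D$\\
trap phase, $Y$ declared & $y\in D$ and $D$ is foreign & $Y\setminus\{s\}$\\
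copying $Y$ & none & $(I\cup Y)\setminus\{s\}$
\end{tabular}
\end{center}
The first condition is decidable, since $Z\cap[0,t]$ is final at an idle stage $t$. The two trap conditions exclude each other, since $y\notin M_w$.

Whenever a conjecture is hit by a merge at a stage $w$, it enumerates $M_w$. So it describes the set named by its label if it is never hit, $M_w$ if it is last hit at stage $w$, and $\N\setminus\{s\}$ if it is hit infinitely often. In all cases this set has ID $s$.

\medskip\noindent\emph{The tasks.}
\emph{Requirement} $e=2a+j$, with $j\in\{0,1\}$, wants a run against $\varphi_a$ which uses Algorithm~$j+1$. At stage $t$ we process the active segments $s$ in increasing order. Each $e\le s$ may make a request for $s$, as follows.
\begin{itemize}
\item If $e$ currently owns no smaller segment, it requests a run.
\item Otherwise let $s'$ be the largest smaller segment it owns. If the task of $s'$ is a run which has declared an escape $Y$, let $d=\id(Y^t)$. Then $e$ requests to copy $Y$ if $d=s$, and it requests a run if $s'<d<s$.
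\end{itemize}
There are no other requests. The least $e$ making a request owns $s$; note that $e=s$ always makes one. The task of $s$ consists of this $e$ and its request. If the task is the same as at the previous stage, it is advanced by one stage. This completes the construction.

Every segment has a \emph{final} task. Indeed, suppose that the tasks below $s$ have settled. Then it eventually also settles which of their runs have declared an escape $Y$, and what $Y^t\cap[0,s]$ is. So the requests for $s$ settle.

We record what $h$ learns from the final task of segment $s$. On a text for a set with ID $s$, almost all inputs belong to this segment. So the table, and Lemma~\ref{lem:settle} for (L4), give the following.
\begin{enumerate}
\item[(L1)] If the task is to copy $Y$ and $\id(Y)=s$, then $Y\in\CL$.
\item[(L2)] If a bait phase never ends, then $U_v\in\CL$. If a lure phase never ends, then $\N\setminus\{s\}\in\CL$.
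\item[(L3)] If a trap phase never ends, then $\CL$ contains every $D$ with $I\cup\{v+1\}\subseteq D\subset M_w$ which omits $b$ or is foreign. It also contains the escape $Y$, if there is one and $s\notin Y$.
\item[(L4)] If the run is tame, then $Z\in\CL$.
\end{enumerate}
For (L3), note that both $X$ and $X'$ are foreign and contain $I\cup\{v+1\}$.

\begin{claim}\label{cl:dec}
The learner $h$ is decisive on every text.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:dec}]
Fix a text. The ID of the data never decreases, and every issued conjecture has the ID of the data on which it was issued. So it suffices to consider the conjectures issued by one segment $s$. Let its final task start at stage $r$. If this task is to copy a set, then all conjectures with stamps below $r$ describe $M_r$, and at most one more follows. So assume that the final task is a run.

Consider stamps $t<t'<t''$ such that the conjectures with stamps $t$ and $t''$ are hit and describe the same set. If this set is $M_w$, both are last hit at stage $w$. That merge also hits $t'$, and a later merge hitting $t'$ would hit $t''$. If the set is $\N\setminus\{s\}$, then infinitely many merges hit $t$, and almost all of them hit $t'$. In both cases the middle conjecture describes the same set.

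It remains to show that a conjecture which is never hit describes a different set than every other issued conjecture. Each phase which ends is hit completely by the merge ending it. So such a conjecture has label $Z$, or is issued in a phase which never ends.

Between two stages at which the final run gives the label $Z$, it gives no other label. This is because any other label at a stage $t$ requires that $b\notin D$ or that $D$ contain a number $\le t$ which never enters $Z$. Hence at most one conjecture with label $Z$ is never hit. It omits $c$, while all conjectures which are hit contain $c$.

Now suppose that some phase never ends. Then $Z$ and all hit conjectures are finite. Each label of this phase is given during an interval of stages, so it is issued at most once in the phase. The only label of a bait or lure phase names an infinite set, which settles these cases.

Consider a trap phase begun at stage $w$ for a branch with base $v$. Conjectures with stamps in $[v,w)$ describe $M_w$. No merge with base below $v$ has occurred since stage $v$, because the task is final and the branch has not been killed. So hit conjectures with stamps below $v$ describe subsets of $[0,v]$. A label $D$ of the trap phase contains $v+1$ and is properly contained in $M_w$. It also differs from $Z$, as it omits $b$ or is foreign. Finally, the label $Y\setminus\{s\}$ is given only if $y$ is among the data. Then $y\ne s$, so $y>w$, whereas all other conjectures describe subsets of $[0,w]$.
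\end{proof}

So $\CL$ is decisively learnable. The next claim shows that escaping to a higher segment does not help the opponent.

\begin{claim}\label{cl:priority}
For every $e$ there is a segment $s\ge e$ whose final task is a run owned by $e$, and whose escape, if there is one, belongs to $\CL\cup\{\N\}$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:priority}]
We consider only the final tasks and requests. By induction, each $e$ makes requests for only finitely many segments. Indeed, beyond some segment no smaller requirement makes a request, so all requests of $e$ are granted. Once $e$ is granted a run there, its next request can only be to copy the escape. After being granted a copy, it makes no further request.

If $e$ owned no segment, it would request all $s\ge e$. So it owns one, and its first segment carries a run. Let $s$ be its last segment carrying a run, and suppose this run has an escape $Y\ne\N$. Then $d=\id(Y)\ge s$. If $d=s$, then $Y\in\CL$ by (L3). If $d>s$, then $e$ requests to copy $Y$ in segment $d$. Were this refused, $e$ would request a run in each following segment until it got one, contrary to the choice of $s$. So $Y\in\CL$ by (L1).
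\end{proof}

Now let $g_0$ be any decisive learner of $\CL$. Take $\pi$ from Lemma~\ref{lem:noN} and let $g(\sigma)=g_0(\pi\sigma)$. Choose an index $a$ of $g$ which exceeds all numbers in $\pi$. Let $e\in\{2a,2a+1\}$, and consider the run against $g$ which Claim~\ref{cl:priority} provides. In its segment we have $\cnt(\pi)\subseteq I$. Hence $g$ decisively learns all targets containing $I$, and it never conjectures $\N$ on data from them.

\begin{claim}\label{cl:return}
Every call of this run returns.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:return}]
If a bait phase never ended, $g$ would learn $U_v$ by (L2). Any long enough prefix of a text for $U_v$ would then be a suitable $\beta$. If a lure phase never ended, $g$ would learn $\N\setminus\{s\}$. Any long enough prefix of a text for this set beginning with $\gamma$ would then be a suitable $\beta'$.

Suppose that a trap phase never ends. Let $D=\cnt(\beta)$ and $D'=\cnt(\beta')$. We have $I\cup\{v+1\}\subseteq D\subseteq D'\subset M_w$, $b\notin D$ and $c\in D'$. So $D,D'\in\CL$ by (L3).

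It follows that $X\notin\CL$. Otherwise we could extend $\beta$ with data from $D\subset X$ until $g$ conjectures $D$, and then continue with a text for $X$. On this text $g$ would conjecture $X$, then $D$, and then $X$ again. In the same way $X'\notin\CL$. Moreover, neither $X$ nor $X'$ is $\N$. By Claim~\ref{cl:priority}, no escape is declared.

Thus neither event of the trap phase occurs, that is, $X,X'\subseteq M_w$ and $c\notin W_{g(\gamma)}$. If $X$ or $X'$ were a proper subset of $M_w$, it would belong to $\CL$ by (L3). Therefore
\[
W_{g(\beta)}=W_{g(\beta')}=M_w\ne W_{g(\gamma)},\qquad\text{while }\beta\subseteq\gamma\subseteq\beta'.
\]
So $g$ is not decisive on a text for the target $D'$, a contradiction.
\end{proof}

By Claim~\ref{cl:return} and (L4), Lemma~\ref{lem:runs} applies to the run. For $e=2a$ we get a target $Z$ on whose texts $g$ has infinitely many limits. For $e=2a+1$ we get a finite set $Z$ on which $g$ has a locking sequence, and a text for $Z$ on which $g$ fails. Both sets contain $\cnt(\pi)$. Prefixing the texts and the locking sequence with $\pi$ gives (a) and (b) for $g_0$.
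\end{proof}

Together with Theorem~\ref{thm:sdec}, this compares partially set-driven and full-information learning for both decisive restrictions.

\begin{cor}
We have
\[
[\mathbf{TxtPsdSDecEx}]=[\mathbf{TxtGSDecEx}]\qquad\text{and}\qquad[\mathbf{TxtPsdDecEx}]\subset[\mathbf{TxtGDecEx}].
\]
\end{cor}

\section{Monotone Learning}\label{sec:mon}

Extending a result of \cite{KS16}, Dosko\v{c} and K\"otzing \cite{DK20b} proved $[\mathbf{TxtGSMonEx}]\not\subseteq[\mathbf{TxtPsdMonEx}]$. So neither $\SMon$ nor $\Mon$ allows for (F2). We show that the two restrictions differ on (F1), (F3) and (F4).

\begin{thm}\label{thm:smon}
$\SMon$ allows for (F1), (F3), (F4) and (F5) together.
\end{thm}
\begin{proof}
Let $h$ be a total $\SMon$-learner for $\CL$. For finite $D$, let $C(D)$ be the least superset of $D$ which contains $W_{h(\sigma)}$ for every $\sigma\in\Seq(C(D))$. An index $p(D)$ for it can be computed, and $D'\subseteq C(D)$ implies $C(D')\subseteq C(D)$. On data from $L\in\CL$, the learner $h$ conjectures only subsets of $L$. Hence $C(E)=L$ if $\st(L)=(i,k,E)$.

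The new learner $g$ maintains a finite subset $F$ of the data, initially empty. On input $\sigma$ with $\st[\sigma]=q=(i,k,E)$, it tests whether $F\subseteq W^{|\sigma|}_{p(E)}$. If so, it replaces $F$ by $E$ and outputs $\pad(p(E),\langle0,q\rangle)$. Otherwise it outputs $\pad(p(F),\langle1,|\sigma|\rangle)$. It always conjectures $C(F)$, and this set can only grow. So $g$ is strongly monotone.

Suppose $g$ converges correctly on some text for $L$. Then the test almost always succeeds and the states converge. By (S3), $\st(L)=(i,k,E)$ exists, and $C(E)=L$.

Conversely, suppose these two facts hold, as they do for all targets. On any text for $L$ the state reaches $\st(L)$. After that, $F\subseteq L$ stays fixed until the test succeeds, which it eventually does. From then on $F=E$. By (S2), every long enough prefix is a locking sequence, with the conjecture $\pad(p(E),\langle0,\st(L)\rangle)$. So $g$ learns $\CL$ and has all four properties.
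\end{proof}

For monotone learning, a simpler implementation of the two subroutines gives the same lower bound as for decisive learning.

\begin{thm}\label{thm:mon}
There is a $\Mon$-learnable class $\CL$ such that every $\Mon$-learner $g$ of $\CL$ satisfies (a) and (b) of Theorem~\ref{thm:main}.
\end{thm}
\begin{proof}
For each $e=2a+j$ with $j\in\{0,1\}$, we carry out one run against $g=\varphi_a$ which uses Algorithm~$j+1$. It works in the column $\{\langle e,x\rangle\mid x\in\N\}$, and we write $x$ for $\langle e,x\rangle$. It starts with $Z=\{0\}$.

A call of \Open{} with first stage $v$ searches for $\beta\in\Seq((v,\infty))$ and $x>v$ with $x\in W_{g(\beta)}\setminus\cnt(\beta)$. It then waits for a stage above $x$ and all numbers in $\beta$, adds $\cnt(\beta)$ to $Z$, merges, and returns $(v,\beta,x)$. Again $x$ never enters $Z$. A call of \Attack{} on $(v,\beta,x)$ and $\gamma$ merges at its first stage and waits for $x$ to appear in $W_{g(\gamma)}$. If this happens, it merges again and returns.

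Our learner $h$ conjectures $\emptyset$ until it sees a datum, and then works in the column of this datum. For content $D$, the label is $Z$ at idle stages if $0\in D$. It is $(v,\infty)$ during \Open{} if $0\notin D$, and it is $Z\cup\{x\}$ during \Attack{} if $x\in D$. A conjecture hit at stage $w$ enumerates $[0,w]$ and all of $Z$. Let $\CL$ be the class of languages which $h$ learns monotonically. We consider three cases.

\emph{Case 1:} The run is tame. By Lemma~\ref{lem:settle}, $h$ learns $Z$. Every issued conjecture is hit or has label $Z$, so it contains $Z$. Thus $Z\in\CL$.

\emph{Case 2:} A call of \Open{} with first stage $v$ never returns. All conjectures with stamps below $v$ describe subsets of $[0,v]$. On a text for $(v,\infty)$ they are followed by a single, correct conjecture. Thus $(v,\infty)\in\CL$.

\emph{Case 3:} An attack on $(v,\beta,x)$ with first stage $u$ never returns. Then $h$ learns $Z\cup\{x\}$, and all issued conjectures contain $Z$. Those with stamps below $v$ have not been hit since stage $v$, as the branch has not been killed. So they omit $x$. Those with stamps in $[v,u)$ are hit at stage $u>x$, and any later one has label $Z\cup\{x\}$. So these contain $x$. Thus $Z\cup\{x\}\in\CL$.

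Now let $g=\varphi_a$ be a monotone learner of $\CL$, and consider either run against it. In Case~2, $g$ would learn $(v,\infty)$, so the search would succeed. In Case~3, we have $\beta\subseteq\gamma\in\Seq(Z)$ and $x\in W_{g(\beta)}$. Monotonicity on the target $Z\cup\{x\}$ would give $x\in W_{g(\gamma)}$, so the attack would return. Hence every call returns. By Case~1, Lemma~\ref{lem:runs} applies to both runs and yields (a) and (b).
\end{proof}

\end{document}
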